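# Uniform Cubic Eigenvalue Repulsion for Random Normal Matrices with Non-smooth Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random $N\times N$ normal matrices with weight $\exp[-N\,\mathrm{Tr}\,Q(\mathbf M)]$ are considered. The potential $Q$ is only assumed to be lower semicontinuous, finite on a set of positive area, and at least $(2+\varepsilon)\log|z|$ at infinity. If its equilibrium measure has a density $\rho\in L^3$, the expected number of pairs of eigenvalues within distance $s$ is shown to be at most $CN^3s^4\int\rho^3$, for every $N$ and $s$, with an absolute constant $C$. For continuous $Q$, a bound of order $N^3s^4$ holds only if such a density exists. Whenever the equilibrium measure is absolutely continuous, the unfolded spacings obey Ginibre's law. The smallest spacings then have a Poisson limit on the scale $N^{-3/4}$ if $\rho\in L^3$, and are of smaller order if $\rho\notin L^3$. Nothing is assumed about the shape of the support.

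## I. INTRODUCTION

The repulsion between neighboring eigenvalues is one of the basic signatures of a random matrix ensemble. For the complex Gaussian matrices of Ginibre [1], the density of the nearest neighbor spacing vanishes like $s^3$. Grobe, Haake and Sommers proposed this cubic law as a mark of chaos in dissipative quantum systems [2]. Normal matrix models [3] are a natural place to test its universality, since their eigenvalue distribution is explicit for every unitarily invariant weight.

Oas [4] concluded that every normalizable hermitian weight gives at least cubic repulsion. His argument is an expansion in $s$ at fixed matrix size $N$. It does not control the coefficient of $s^3$, or the range of $s$ in which the law holds, as $N$ grows.

Later work supplies such control when the potential $Q$ is regular. The local correlations in the bulk tend to those of Ginibre, as shown by Ameur, Hedenmalm and Makarov [5] and, for $Q\in C^{1,1}_{\rm loc}$, by Berman [6]; see also [7]. Thoma [8,9] bounded all correlation functions uniformly in $N$, at every temperature of the Coulomb gas, with constants depending on $\sup\Delta Q$. The limit law of the smallest spacings was found by Shi and Jiang [10] for the Gaussian weight. Charlier [11] extended it to $C^2$ potentials which are real analytic and strictly subharmonic near the support of the equilibrium measure. He also required that the support be bounded by a smooth Jordan curve and that the variational inequality be strict outside it. He expected that these last two conditions, and the global $C^2$ condition, could be relaxed [11, Remark 1.2].

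In this paper all smoothness and geometric assumptions are removed. The potential is only required to be *admissible*, meaning lower semicontinuous and confining in the sense of (3) below. The results are as follows.

* If the equilibrium measure has a density $\rho\in L^3$, then for all $N\ge2$ and $s>0$,
$$
\mathbb E\,\#\{i<j:|z_i-z_j|\le s\}\le C\,N^3s^4\int\rho^3\,dA, \tag{1}
$$
with an absolute constant $C$. There is a similar bound for clusters of $k$ eigenvalues (Theorem 1).
* For continuous $Q$, and more generally when the mean eigenvalue distribution tends to the equilibrium measure, a uniform bound of order $N^3s^4$ holds *only* if that measure has a density in $L^3$. Under the same hypothesis the limiting spacing distribution is found (Theorems 3 and 4).
* For every admissible $Q$, the local statistics are those of Ginibre at almost every point where the absolutely continuous part of the equilibrium measure has positive density (Theorem 2).
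* Among absolutely continuous equilibrium measures, the Poisson law of [10,11] holds exactly when $\rho\in L^3$ (Theorem 5).

In section II the correlation functions are bounded at finite $N$. In section III their large $N$ limit is obtained. The level spacing statistics are derived in section IV, and the smallest spacings are treated in section V. Section VI applies the results to particular ensembles.

## II. PROBABILITY DISTRIBUTION, BOUNDS ON THE CORRELATION FUNCTIONS

### A. The model

Area measure is denoted by $dA$, and is understood in integrals where no measure is shown. The area of a set $E$ is $|E|$. Discs are written $B(z,r)$, and $D_r=B(0,r)$. The joint density of the eigenvalues is
$$
P_N(z_1,\dots,z_N)=\frac1{Z_N}\prod_{i<j}|z_i-z_j|^2\prod_{j}e^{-NQ(z_j)},\qquad N\ge2. \tag{2}
$$
Throughout, $Q:\mathbb C\to(-\infty,+\infty]$ is *admissible*: it is lower semicontinuous, it is finite on a set of positive area, and for some $\varepsilon>0$ and $C$,
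$$
Q(z)\ge(2+\varepsilon)\log(1+|z|)-C. \tag{3}
$$

The equilibrium measure $\mu$ is the probability measure minimizing $\iint\log|z-w|^{-1}d\mu\,d\mu+\int Q\,d\mu$. By Frostman's theorem [12, Theorem I.1.3] it exists, is unique, and has compact support $S$. Moreover, for a suitable constant $c$, the function $\hat Q(z)=2\int\log|z-w|\,d\mu(w)+c$ satisfies $Q\ge\hat Q$ outside a polar set, and $Q\le\hat Q$ everywhere on $S$. In particular $\hat Q$ is finite, and
$$
\Delta\hat Q=4\pi\mu,\qquad Q\ge\hat Q\ \text{ a.e. in }\mathbb C,\qquad Q=\hat Q\ \text{ a.e. on }S. \tag{4}
$$
Here $\Delta=\partial_x^2+\partial_y^2$, and "a.e." refers to area. We write $\mu=\rho\,dA+\mu_{\rm sing}$, with $\rho$ finite and $\rho=0$ off $S$.

Let $\mathcal H_N$ be the space of polynomials of degree less than $N$, with $\|f\|^2=\int|f|^2e^{-NQ}$, and let $K_N$ be its reproducing kernel. The correlation functions are
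$$
R_k(z_1,\dots,z_k)=\det[K_N(z_i,z_j)]_{i,j\le k}\prod_{j\le k}e^{-NQ(z_j)}.
$$
Applying Gram–Schmidt to this Gram determinant gives
$$
R_k(z_1,\dots,z_k)=\prod_{j=1}^k b(z_j\,|\,z_1,\dots,z_{j-1}), \tag{5}
$$
where
$$
b(z\,|\,z_1,\dots,z_j)=e^{-NQ(z)}\sup\{|f(z)|^2:\ \|f\|\le1,\ f(z_1)=\dots=f(z_j)=0\}.
$$
Dropping constraints increases $b$. Hence, for any splitting of the variables,
$$
R_{k+l}\le R_kR_l. \tag{6}
$$

### B. A change of weight

The usual estimates of $b$ rest on a mean value inequality, which requires a bound on $\Delta Q$. Instead we shall write $e^{-NQ}=\nu e^{-\phi}$, where
$$
\Delta\phi=4\pi\nu,\qquad \nu=e^{\phi-NQ},\qquad\int\nu=N-1. \tag{7}
$$
This turns the norm of $\mathcal H_N$ into a Dirichlet integral. The density $\nu$ is a thermal equilibrium measure in the sense of Armstrong and Serfaty [14], also used in [9]. Equation (7) is of Kazdan–Warner type [15]. Since $Q$ is rough, we include a proof that it can be solved.

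Put $\omega=dA/[\pi(1+|z|^2)^2]$ and $W=\pi(1+|z|^2)^{N+1}e^{-NQ}$. By (3), $W\le C_N(1+|z|)^{2-\varepsilon N}$, so $W\in L^q(\omega)$ for some $q>1$. On the Sobolev space $H^1$ of the Riemann sphere consider
$$
\mathcal E(u)=\frac1{8\pi}\int|\nabla u|^2dA+\int e^uW\omega-(N-1)\int u\,\omega .
$$
Let $t=\int uW\omega/\int W\omega$. The Hölder and Poincaré–Sobolev inequalities give $|t-\int u\,\omega|\le C\|\nabla u\|_2$. Jensen's inequality gives $\int e^uW\omega\ge e^t\int W\omega$. Thus $\mathcal E$ is coercive. It is weakly lower semicontinuous by Fatou's lemma, so it has a minimizer $u$, which satisfies
$$
\frac1{4\pi}\Delta u\,dA=\big(e^uW-(N-1)\big)\omega .
$$
By Trudinger's inequality $e^u$ lies in every $L^p(\omega)$ with $p<\infty$. The right side therefore has a density in $L^{q'}(\omega)$ for some $q'>1$, and $u$ is continuous on the sphere. Now
$$
\phi=(N-1)\log(1+|z|^2)+u
$$
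solves (7). The function $\nu$ is bounded, so $\phi\in W^{2,p}_{\rm loc}$ for all $p<\infty$.

Two properties of this solution are needed.

*Comparison with $\rho$.* Suppose that $\mu=\rho\,dA$ with $\rho\in L^p$, $3\le p<\infty$, and put $\sigma=\nu/N$. Then
$$
\|(\sigma-\tau)_+\|_p\le\|(\rho-\tau)_+\|_p\qquad\text{for all }\tau\ge0. \tag{8}
$$
The argument is of the type introduced by Brezis and Strauss [16]. The function $v=\phi-N\hat Q$ is in $W^{2,p}_{\rm loc}$, tends to $-\infty$ at infinity, and satisfies $\Delta v=4\pi N(\sigma-\rho)$. By (4), $\sigma\le e^v/N$ a.e., with equality a.e. on $S$.

For $\tau>0$ the function $\psi=(e^v/N-\tau)_+^{p-1}$ has compact support, and $\int\psi\Delta v=-\int\nabla\psi\cdot\nabla v\le0$. Therefore
$$
\int(\sigma-\tau)_+^{p-1}\sigma\le\int\psi\sigma\le\int\psi\rho=\int(\sigma-\tau)_+^{p-1}\rho .
$$
Subtracting $\tau\int(\sigma-\tau)_+^{p-1}$ and applying Hölder's inequality gives (8). The case $\tau=0$ follows by monotone convergence.

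*The norm as a Dirichlet integral.* For nonzero $f\in\mathcal H_N$ put $g=|f|e^{-\phi/2}$. Then
$$
\int|\nabla g|^2=\pi\int g^2\nu=\pi\|f\|^2 . \tag{9}
$$
This is a form of the Bochner–Kodaira identity. Away from the zeros of $f$ we have $\Delta\log g=-2\pi\nu$, and hence
$$
\Delta(g^2)=4|\nabla g|^2-4\pi g^2\nu\quad\text{a.e.}
$$
As $g^2\in W^{2,2}_{\rm loc}$, this holds in the sense of distributions. Test it against $\chi(z/M)$, where $\chi$ is a radially decreasing cutoff equal to $1$ near the origin. Since $g^2$ is bounded and has a limit at infinity, the left side tends to $g^2(\infty)\int\Delta\chi=0$ as $M\to\infty$. This proves (9).

### C. A pointwise estimate

In the rest of this section constants are absolute, or depend only on $k$ where indicated. Following an idea of Christ [17], we use a length scale adapted to $\nu$. Let $r(z)$ be the least radius with $\int_{B(z,r(z))}\nu=1/16$, and put
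$$
m(z)=\sup_{t>0}\Big(\frac1{\pi t^2}\int_{B(z,t)}\nu^2\Big)^{1/2},\qquad \Lambda(z)=r(z)^2m(z).
$$
The Cauchy–Schwarz inequality gives $\Lambda\ge1/(16\pi)$. We claim that, for distinct $z_1,\dots,z_j$ with $j\ge0$,
$$
b(z\,|\,z_1,\dots,z_j)\le C\,\nu(z)\,\Lambda(z)^{1/2}\prod_{i=1}^j\frac{4|z-z_i|^2}{r(z)^2}. \tag{10}
$$

Let $\|f\|\le1$, with $f$ vanishing at the $z_i$. Regard $f$, $g$ and $\phi$ as functions of $\zeta\in D_1$ through the map $\zeta\mapsto z+r\zeta$, where $r=r(z)$. Put $\tilde\nu(\zeta)=r^2\nu(z+r\zeta)$. On $D_1$ we have
$$
\|\tilde\nu\|_1=\tfrac1{16},\qquad\|\tilde\nu\|_2\le\sqrt\pi\,\Lambda,\qquad
\|\tilde\nu\|_{16/15}\le\|\tilde\nu\|_1^{7/8}\|\tilde\nu\|_2^{1/8}\le C\Lambda^{1/8}.
$$
Let $\bar g$ be the mean of $g$ over $D_1$. The Dirichlet integral is scale invariant, so (9) and the Poincaré–Sobolev inequality give $\|g-\bar g\|_{L^{16}(D_1)}\le C$. Also $\int_{D_1} g^2\tilde\nu\le1$. Hence
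$$
\frac{\bar g}{16}\le\int_{D_1}g\tilde\nu+\|g-\bar g\|_{16}\|\tilde\nu\|_{16/15}\le\frac14+C\Lambda^{1/8},
$$
and so $\bar g^2\le C\Lambda^{1/4}$.

Next let $P(\zeta)=\int_{D_1}\log(2/|\zeta-\xi|)\,\tilde\nu(\xi)\,dA(\xi)$, which is nonnegative on $D_1$. Jensen's inequality for the probability density $16\tilde\nu$ gives
$$
e^{8P(0)}\le16\int_{D_1}(2/|\xi|)^{1/2}\tilde\nu(\xi)\,dA(\xi)\le C\Lambda .
$$
The function $\phi+2P$ is harmonic in $D_1$, say $\phi+2P=2\,\mathrm{Re}\,h$. The holomorphic function $F=fe^{-h}$ has $|F|=ge^{-P}\le g$. By the mean value inequality, $|F|\le4\bar g$ on $D_{1/2}$.

Now $F$ vanishes at those points $\zeta_i=(z_i-z)/r$ which lie in $D_{1/2}$. Dividing by the corresponding Blaschke factors gives $|F(0)|\le4\bar g\prod_i2|\zeta_i|$, since the remaining factors are at least $1$. Finally $|f(z)|^2e^{-NQ(z)}=\nu(z)|F(0)|^2e^{2P(0)}$, and (10) follows.

### D. The correlation functions

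Order the points in (5) so that $r(z_1)\le\dots\le r(z_k)$, and insert (10). For $i<j$ we have $r(z_j)^2\ge r(z_i)r(z_j)$. For $k\ge2$ we have $\Lambda^{1/2}\le C_k\Lambda^{(k-1)/2}$. The radii then cancel, leaving
$$
R_k(z_1,\dots,z_k)\le C_k\prod_{j=1}^k\nu(z_j)\,m(z_j)^{(k-1)/2}\prod_{i<j}|z_i-z_j|^2 . \tag{11}
$$
For $k=2$, using (10) in the second factor only gives
$$
R_2(z,z')\le C\,R_1(z)\,\nu(z')\,m(z')\,|z-z'|^2 . \tag{12}
$$
Both inequalities hold for every admissible $Q$.

Let $n_k(s)$ be the number of $k$-element sets of eigenvalues with diameter at most $s$, and put $p=k(k+1)/2$. Integrate (11) over configurations of diameter at most $s$, using $\prod_jx_j\le k^{-1}\sum_jx_j^k$ and $\nu\le m$ a.e. This yields
$$
\mathbb E\,n_k(s)\le C_k\,s^{k(k-1)+2(k-1)}\int m^p .
$$
The Hardy–Littlewood maximal theorem, applied to $\nu^2$ in $L^{p/2}$, gives $\int m^p\le C_k\int\nu^p$. Together with (8) at $\tau=0$, this proves the first result.

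**Theorem 1.** *Let $k\ge2$ and $p=k(k+1)/2$. There is a constant $C_k$, depending only on $k$, such that for every admissible $Q$ whose equilibrium measure has a density $\rho\in L^p$, every $N\ge2$ and every $s>0$,*
$$
\mathbb E\,n_k(s)\le C_k\,N^p\,s^{2p-2}\int\rho^p\,dA .
$$

The case $k=2$ is (1). Since the constant does not involve $Q$, the potential in Theorem 1 may depend on $N$.

## III. CORRELATION FUNCTIONS AT LARGE N

From now on $Q$ is fixed, and constants may depend on it. Call $a$ a *bulk point* if
$$
\rho(a)>0,\qquad Q(a)=\hat Q(a),\qquad|\mu-\rho(a)\,dA|\,(B(a,r))=o(r^2)\ \text{ as }r\to0 .
$$
By (4) and Lebesgue's differentiation theorem, almost every point of $\{\rho>0\}$ is a bulk point. At a bulk point $|B(a,r)\setminus S|=o(r^2)$.

The argument follows the familiar scheme of an upper bound combined with a $\bar\partial$-construction, as in [6]. The main new difficulty is the upper bound. The weight may vanish on a thin channel passing near $a$, and a polynomial could be very large there.

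### A. A crude global bound

Choose a bounded set $E$ of positive area on which $Q$ is bounded. The mean of $\log|\cdot-w|$ over $E$ is at least $\log(1+|w|)-C$, uniformly in $w$. Thus $\log|z-w|$ exceeds this mean by at most $\log(1+|z|)+C$. Summing over the zeros $w$ of $f\in\mathcal H_N$ and applying Jensen's inequality gives
$$
|f(z)|^2\le C^N(1+|z|)^{2N}\|f\|^2 . \tag{13}
$$
By (3), $R_1(z)\le C^N(1+|z|)^{-\varepsilon N}$. Hence there is a fixed $M_0$ such that
$$
\mathbb P(\text{all eigenvalues lie in }D_{M_0})\to1 . \tag{14}
$$

### B. Local coordinates

Fix a bulk point $a$. Put $\ell=(\pi\rho(a)N)^{-1/2}$ and $z=a+\ell\zeta$. Let $\mu_N$ be the image of $N\mu$ in the $\zeta$-plane, and let $\lambda_N=\mu_N-dA/\pi$. Then $|\lambda_N|(D_t)\le\eta(\ell t)\,t^2$, where $\eta(r)$ decreases to $0$ as $r\downarrow0$.

Choose $L_N\to\infty$ with $\eta(\ell L_N)L_N^3\to0$. It follows that
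$$
\int_{D_{L_N}}\big(1+\big|\log|\xi|\big|\big)\,d|\lambda_N|(\xi)\to0 . \tag{15}
$$
Put $U_N(\zeta)=2\int_{D_{L_N}}\log|\zeta-\xi|\,d\lambda_N(\xi)$. Comparing Laplacians, there is a holomorphic function $h_N$ on $D_{L_N}$ such that
$$
N\hat Q(a+\ell\zeta)=|\zeta|^2+U_N+2\,\mathrm{Re}\,h_N .
$$
Therefore
$$
e^{-NQ(a+\ell\zeta)}=\theta_N(\zeta)\,e^{-|\zeta|^2}\,|e^{-h_N(\zeta)}|^2,\qquad
\theta_N=e^{-U_N}e^{-N(Q-\hat Q)} .
$$

For $0<t\le M$, the mean of $\big|\log|\zeta-\xi|\big|$ over $\zeta\in D_t$ is at most $C_M(1+|\log|\xi||)$. By (15), $U_N(0)\to0$, and the mean of $|U_N|$ over $D_t$ tends to zero uniformly in $t\le M$. So does the proportion of $D_t$ on which $Q\ne\hat Q$. Hence, for every bounded sequence $t_N>0$,
$$
\theta_N(0)\to1,\qquad \theta_N(t_N\,\cdot)\to1\ \text{ in measure on bounded sets.} \tag{16}
$$

Let $\kappa_N=|\lambda_N|(D_{L_N})$, which tends to zero. If $\kappa_N>0$, Jensen's inequality gives, on $D_{L_N}$,
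$$
e^{p|U_N(\zeta)|}\le(2L_N)^{2p\kappa_N}+\frac1{\kappa_N}\int_{D_{L_N}}|\zeta-\xi|^{-2p\kappa_N}d|\lambda_N|(\xi).
$$
For each fixed $p$ the right side is bounded in $L^1_{\rm loc}$ for large $N$. Since $\theta_N\le e^{-U_N}$ a.e., we obtain
$$
e^{-U_N}\to1\quad\text{and}\quad\theta_N\to1\qquad\text{in }L^p_{\rm loc}\text{ for all }p<\infty . \tag{17}
$$

For $f\in\mathcal H_N$ define the holomorphic function $T_Nf(\zeta)=\ell f(a+\ell\zeta)e^{-h_N(\zeta)}$. For $M\le L_N$,
$$
\int_{D_M}|T_Nf|^2\theta_Ne^{-|\zeta|^2}=\int_{B(a,\ell M)}|f|^2e^{-NQ}. \tag{18}
$$
Let $\mathcal F$ be the Fock space of entire functions with $\|F\|_{\mathcal F}^2=\int|F|^2e^{-|\zeta|^2}<\infty$. Its reproducing kernel is $e^{\zeta\bar\xi}/\pi$.

### C. The upper bound

We show that for each $M$ and all large $N$,
$$
\sup_{D_M}|T_Nf|\le C_M\|f\|,\qquad f\in\mathcal H_N . \tag{19}
$$
Let $\|f\|=1$ and $u=\log(|f|^2e^{-N\hat Q}/N)$. Let $A(r)$ be the mean of $u_+$ over $B(a,r)$. For $z\in B(a,r)$, the mean value inequality for $\log|f|$ on $B(z,r)$ and the definition of $\hat Q$ give
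$$
u_+(z)\le4A(2r)+2N\int\log_+\frac r{|z-w|}\,d\mu(w).
$$
Use this bound off $S$. On $S$ use $\int_Su_+\le\int_Se^u\le1/N$, which follows from (4). The result is
$$
A(r)\le\frac1{\pi Nr^2}+4\,\frac{|B(a,r)\setminus S|}{\pi r^2}\,A(2r)+N\mu(B(a,2r)).
$$
Since $a$ is a bulk point, there is $r_0>0$ such that $A(r)\le\frac18A(2r)+CNr^2$ for $N^{-1/2}\le r\le r_0$. In this range $\alpha(r)=A(r)/(Nr^2)$ satisfies
$$
\alpha(r)\le\tfrac12\alpha(2r)+C .
$$
By (13) and the local integrability of $\hat Q$, we have $\alpha\le C$ on $[r_0,2r_0]$. Iteration gives $\alpha\le C$ on $[N^{-1/2},r_0]$.

Now $\log|T_Nf|^2=u+\log(N\ell^2)+|\zeta|^2+U_N$. This function is subharmonic, and its positive part has just been shown to be bounded in $L^1(D_{2M})$. This proves (19).

By (17), (18) and Montel's theorem, if $\|f_N\|$ is bounded then a subsequence of $T_Nf_N$ converges locally uniformly to an element of $\mathcal F$.

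### D. Approximating polynomials

Conversely, for every $F\in\mathcal F$ there are $f_N\in\mathcal H_N$ with
$$
T_Nf_N\to F\ \text{ locally uniformly},\qquad\|f_N\|\to\|F\|_{\mathcal F}. \tag{20}
$$
We use Hörmander's estimate [18] in the following form. Let $\psi$ be subharmonic on $\mathbb C$ with $\Delta\psi\ge2\,dA$ on a disc, and let $v$ be smooth with compact support in that disc. Then $\bar\partial y=v$ has a solution with $\int|y|^2e^{-\psi}\le2\int|v|^2e^{-\psi}$.

Fix $M>2$. On $D_M$ put $q_N(\zeta)=\pi^{-1}\min\{1,\rho(a+\ell\zeta)/\rho(a)\}$, and let $\bar q_N$ be its mean. Then $q_N\,dA\le\mu_N$ and $q_N\to1/\pi$ in $L^2(D_M)$. Define
$$
\psi_N(\zeta)=N\hat Q(a+\ell\zeta)+2\int_{D_M}\log|\zeta-\xi|\,\big(\bar q_N-q_N(\xi)\big)\,dA(\xi).
$$
The added charge has total mass zero and tends to zero in $L^2(D_M)$. Its potential therefore tends to zero uniformly on $\mathbb C$. Also $\Delta\psi_N\ge4\pi\bar q_N1_{D_M}dA$, so the estimate applies to $\psi_N$ for large $N$.

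Take a cutoff $0\le\chi\le1$ supported in $D_M$, equal to $1$ on $D_{M-1}$, with $|\bar\partial\chi|\le1$. Solve $\bar\partial y=Fe^{h_N}\bar\partial\chi$. By (17),
$$
\limsup_{N\to\infty}\int|y|^2e^{-N\hat Q(a+\ell\zeta)}\le2\int_{|\zeta|>M-1}|F|^2e^{-|\zeta|^2}.
$$
By (4) the same bound holds with $Q$ in place of $\hat Q$.

The entire function $\chi Fe^{h_N}-y$ is square integrable against $e^{-N\hat Q}$, and $\hat Q=2\log|z|+O(1)$ at infinity. It is therefore a polynomial of degree less than $N$. Call it $\ell f_N(a+\ell\zeta)$.

Now let $M$ tend to infinity sufficiently slowly with $N$. By (17), $\|f_N\|\to\|F\|_{\mathcal F}$, and $\int|T_Nf_N-F|^2\theta_Ne^{-|\zeta|^2}\to0$ over every fixed disc. With (19) this gives (20).

### E. The kernel

Fix $\xi$, and let $k_N\in\mathcal H_N$ represent the functional $f\mapsto T_Nf(\xi)$. By (19), $\|k_N\|$ is bounded. Let $\Gamma\in\mathcal F$ be a subsequential limit of $T_Nk_N$.

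Take $F$ and $f_N$ as in (20). The part of $\langle f_N,k_N\rangle$ coming from $B(a,\ell M)$ tends to $\int_{D_M}F\bar\Gamma e^{-|\zeta|^2}$. By (18) and (20), the modulus of the remainder has upper limit at most $C(\int_{|\zeta|>M}|F|^2e^{-|\zeta|^2})^{1/2}$. Letting $M\to\infty$ gives $F(\xi)=\langle F,\Gamma\rangle_{\mathcal F}$. Hence $\Gamma(\zeta)=e^{\zeta\bar\xi}/\pi$, and the whole sequence converges.

Furthermore $\|k_N\|^2=T_Nk_N(\xi)\to\|\Gamma\|^2_{\mathcal F}$. Thus the mass of $|k_N|^2e^{-NQ}$ outside any fixed neighborhood of $a$ tends to zero. At a different bulk point, the rescaling of $k_N$ therefore tends to zero, by (17)–(19).

Marking the base point by an index, we have shown that for bulk points $a$ and $a'$,
$$
\mathcal K_N^{aa'}(\zeta,\xi):=\ell_a\ell_{a'}K_N(a+\ell_a\zeta,\,a'+\ell_{a'}\xi)\,e^{-h_N^a(\zeta)-\overline{h_N^{a'}(\xi)}}\ \longrightarrow\ \delta_{aa'}\frac{e^{\zeta\bar\xi}}{\pi}. \tag{21}
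$$
These kernels are locally bounded and holomorphic in $(\zeta,\bar\xi)$. The convergence is therefore locally uniform, together with all derivatives.

The rescaled correlation functions are determinants of $\mathcal K_N$ multiplied by factors $\theta_Ne^{-|\zeta|^2}$. By (17) and (21) they converge in $L^1_{\rm loc}$. By (6), the integral of the $k$-th one over the $k$-th power of a bounded set is at most $C^k$. The inclusion–exclusion series for the law of the configuration in that set can therefore be passed to the limit term by term.

Recall that the Ginibre process is the determinantal process with kernel $e^{\zeta\bar\xi}/\pi$ relative to $e^{-|\zeta|^2}dA$. Evaluating (16) and (21) at $\zeta=\xi=0$ also gives the limit of the density, and we arrive at the following.

**Theorem 2.** *Let $Q$ be admissible. At every bulk point $a$, and so at almost every point where $\rho>0$, we have $R_1(a)/N\to\rho(a)$. The points $(\pi\rho(a)N)^{1/2}(z_j-a)$ converge to the Ginibre process, in total variation on bounded sets. At finitely many distinct bulk points the convergence is joint and the limits are independent.*

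If $\mu$ is absolutely continuous then $\int\rho=1=\int R_1/N$, and Scheffé's argument gives
$$
R_1/N\to\rho\quad\text{in }L^1(\mathbb C). \tag{22}
$$

## IV. LEVEL SPACING STATISTICS

We say that the eigenvalues *equidistribute* if $R_1\,dA/N\to\mu$ weakly. By (22) this holds whenever $\mu$ is absolutely continuous. It also holds whenever $Q$ is bounded and continuous near $S$ [13, Theorem 2.9], and in particular for continuous $Q:\mathbb C\to\mathbb R$. Some such hypothesis is needed for a converse to Theorem 1, because lowering $Q$ on a curve can change $\mu$ without changing (2).

Let $d_j$ be the distance from $z_j$ to its nearest neighbor. For a Borel set $E$ and $t>0$ define
$$
\Sigma_N(E,t)=\frac1N\,\#\{j:\ z_j\in E,\ \sqrt N\,d_j>t\}.
$$
The Ginibre process conditioned to have a point at the origin has, for its other points, the kernel $(e^{\zeta\bar\xi}-1)/\pi$. The probability that none of them lies in $|\zeta|^2\le x$ is the known product [2]
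$$
H(x)=\prod_{k=1}^\infty\Big(e^{-x}\sum_{l=0}^k\frac{x^l}{l!}\Big),\qquad H(x)=1-\frac{x^2}2+O(x^3)\ \text{ as }x\to0. \tag{23}
$$

Assume equidistribution. Let $I_N(z)$ be the number of eigenvalues counted by $\Sigma_N(E,t)$ which lie in $B(z,t/(2\sqrt N))$. Then $I_N\in\{0,1\}$ and
$$
\Sigma_N(E,t)=\frac4{\pi t^2}\int I_N(z)\,dA(z).
$$
Apply Theorem 2 at bulk points which are density points of $E$ or of its complement. For almost all $z$ and $z'$ in $\{\rho>0\}$ it gives
$$
\frac4{\pi t^2}\,\mathbb EI_N(z)\to1_E(z)\,\rho(z)\,H(\pi\rho(z)t^2),\qquad\mathrm{Cov}\big(I_N(z),I_N(z')\big)\to0 .
$$
The set $\{\rho>0\}$ is bounded. By dominated convergence, its contribution to $\Sigma_N$ tends in mean square to $\int_E\rho H(\pi\rho t^2)$.

It remains to treat $\{\rho=0\}$. The measure $\mu$ is carried by the union of $\{\rho>0\}$ and a null set. Given $\epsilon>0$, there is thus an open set $O$ with $\mu(O)=1$ and $|O\cap\{\rho=0\}|<\epsilon$. The set $O\cap\{\rho=0\}$ contributes at most $4\epsilon/(\pi t^2)$.

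The function $4\,\mathbb EI_N(z)/(\pi t^2)$ is at most the mean of $R_1/N$ over $B(z,t/(2\sqrt N))$. These means are probability densities converging weakly to $\mu$. The expected contribution of the closed set $\mathbb C\setminus O$ therefore tends to zero. This proves (24) below.

If $\mu$ is absolutely continuous, the spacings can be unfolded. Fix $q>1$ and apply (24) to the sets $\{q^i\le\rho<q^{i+1}\}$. By (22), finitely many of them contain all but an arbitrarily small expected fraction of the eigenvalues. The fraction of indices with $(\pi\rho(z_j)N)^{1/2}d_j>t$ thus lies asymptotically between $H(qt^2)$ and $H(t^2/q)$. Letting $q\downarrow1$ gives (25).

**Theorem 3.** *Let $Q$ be admissible and suppose that the eigenvalues equidistribute. For every Borel set $E$ and $t>0$,*
$$
\Sigma_N(E,t)\to\int_E\rho\,H(\pi\rho t^2)\,dA\quad\text{in probability.} \tag{24}
$$
*In particular, the limiting distribution of $\sqrt N d_j$ has an atom of mass $\mu_{\rm sing}(\mathbb C)$ at zero. If $\mu$ is absolutely continuous, then*
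$$
\frac1N\#\{j:\ (\pi\rho(z_j)N)^{1/2}d_j>t\}\to H(t^2)\quad\text{in probability.} \tag{25}
$$

Suppose now that $\mathbb E\,n_2(s)\le AN^3s^4$ for all $N$ and $s$. Since $1-\Sigma_N(\mathbb C,t)\le2n_2(t/\sqrt N)/N$, equation (24) gives
$$
\mu_{\rm sing}(\mathbb C)+\int\rho\,\big[1-H(\pi\rho t^2)\big]\le2At^4 .
$$
Letting $t\to0$ shows that $\mu_{\rm sing}=0$. Dividing by $t^4$ and using (23) and Fatou's lemma shows that $\frac{\pi^2}4\int\rho^3\le A$. Together with Theorem 1 this gives the criterion for uniform cubic repulsion.

**Theorem 4.** *Let $Q$ be admissible and suppose that the eigenvalues equidistribute, as they do for continuous real-valued $Q$. Then*
$$
A(Q)=\sup_{N\ge2,\ s>0}\frac{\mathbb E\,n_2(s)}{N^3s^4}
$$
*is finite if and only if the equilibrium measure has a density $\rho\in L^3$. In that case, with the absolute constant $C_2$ of Theorem 1,*
$$
\frac{\pi^2}4\int\rho^3\,dA\ \le\ A(Q)\ \le\ C_2\int\rho^3\,dA .
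$$

## V. THE SMALLEST SPACINGS

In this section $\mu=\rho\,dA$. Let $\delta_1\le\delta_2\le\dots$ be the distances $|z_i-z_j|$, $i<j$, in increasing order. Almost surely each pair of eigenvalues can be written in exactly one way as $\{z,\,z+N^{-3/4}u\}$ with $u$ in the closed upper half-plane $\mathbb H$. The points $(z,u)$ form a process $\Xi_N$ on $\mathbb C\times\mathbb H$, with intensity
$$
\Phi_N(z,u)=N^{-3/2}R_2(z,z'),\qquad z'=z+N^{-3/4}u .
$$
Put $\Phi(z,u)=\pi\rho(z)^3|u|^2$.

### A. Correlations of close pairs

Let $a_1,\dots,a_k$ be distinct bulk points and $a_i'=a_i+N^{-3/4}u_i$. In the local coordinate at $a_i$, the points $a_i$ and $a_i'$ are $0$ and $\zeta_i=N^{-1/4}(\pi\rho(a_i))^{1/2}u_i$. Hence
$$
R_{2k}(a_1,a_1',\dots,a_k,a_k')=\det[\mathcal K_N]\,\prod_{i=1}^k\ell_{a_i}^{-4}\,\theta_N^{a_i}(0)\,\theta_N^{a_i}(\zeta_i)\,e^{-|\zeta_i|^2}.
$$
In the determinant, subtract the row of $a_i$ from that of $a_i'$ and divide by $\zeta_i$. Do the same with the columns, dividing by $\bar\zeta_i$. By (21) the resulting matrix tends to $\pi^{-1}$ times the identity. By (16) and Fubini's theorem,
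$$
N^{-3k/2}R_{2k}(a_1,a_1',\dots,a_k,a_k')\to\prod_{i=1}^k\Phi(a_i,u_i) \tag{26}
$$
in measure on bounded subsets of $(\{\rho>0\}\times\mathbb H)^k$. Likewise (17) and (21) give, at every bulk point and for every fixed $c$,
$$
\int_{B(a,\,cN^{-3/4})}R_1\to0 . \tag{27}
$$

### B. A Poisson criterion

Let $\mathcal A\subset\{\rho>0\}\times\mathbb H$ be a bounded Borel set. Let $\mathcal A_N\subset\mathcal A$ be Borel sets such that the volume of $\mathcal A\setminus\mathcal A_N$ tends to zero. We show that
$$
\int_{\mathcal A_N}\Phi_N\to\lambda:=\int_{\mathcal A}\Phi<\infty\quad\Longrightarrow\quad\Xi_N(\mathcal A_N)\to\mathrm{Poisson}(\lambda)\ \text{ in law.} \tag{28}
$$
The method of counting isolated pairs is due to Soshnikov [19], and was used in [20,10,11].

Suppose that $|u|\le x$ on $\mathcal A$, and put $s=xN^{-3/4}$. Call a pair $(z,u)\in\mathcal A_N$ *isolated* if no third eigenvalue lies within $2s$ of $z$. Let $Y_N$ be the number of isolated pairs.

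Distinct isolated pairs share no eigenvalue. By (6), the factorial moments of $Y_N$ satisfy
$$
\mathbb E(Y_N)_k\le\int_{\mathcal A_N^k}N^{-3k/2}R_{2k}\le\Big(\int_{\mathcal A_N}\Phi_N\Big)^k\to\lambda^k .
$$
For a lower bound, keep only the $k$-tuples whose base points $a_i$ are more than $3s$ apart. A union bound over the possible extra eigenvalue, with $R_{2k+1}\le R_{2k}R_1$, gives
$$
\mathbb E(Y_N)_k\ge\int_{\mathcal A_N^k\cap\{\min_{i\ne j}|a_i-a_j|>3s\}}N^{-3k/2}R_{2k}\,\Big(1-\sum_i\int_{B(a_i,2s)}R_1\Big)_+ .
$$
By (26), (27) and Fatou's lemma, the lower limit is at least $\lambda^k$. So $Y_N$ converges in law to $\mathrm{Poisson}(\lambda)$. The case $k=1$ also shows that $\mathbb E[\Xi_N(\mathcal A_N)-Y_N]\to0$, and (28) follows.

### C. The two regimes

Suppose first that $\rho\in L^3$. Let $E$ be a Borel subset of a fixed bounded set in $\mathbb C\times\mathbb H$. Recall that $\sigma=\nu/N$ and $m/N$ are bounded in $L^3$. By (11), Hölder's inequality with exponents $3,3,6,6$, and (8),
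$$
\int_E\Phi_N\le C\Big(\int_E\sigma(z)^3\,dA(z)\,dA(u)\Big)^{1/3}\le C\tau\,\mathrm{vol}(E)^{1/3}+C\|(\rho-\tau)_+\|_3
$$
for every $\tau>0$. Hence the $\Phi_N$ are uniformly integrable on bounded sets.

Where $\rho(z)>0$, they converge to $\Phi$ in measure by (26). Where $\rho(z)=0$, use (12) in the form
$$
\Phi_N(z,u)\le C|u|^2\,\frac{R_1(z)}N\,\frac{\sigma(z')\,m(z')}N .
$$
On this set $R_1/N\to0$ in $L^1$ by (22), while the last factor is bounded in $L^{3/2}$. So $\Phi_N\to0$ in measure there.

It follows that $\Phi_N\to\Phi$ in $L^1$ on bounded sets. By (28), $\Xi_N(\mathcal A)$ converges in law to $\mathrm{Poisson}(\int_{\mathcal A}\Phi)$ for every bounded Borel set $\mathcal A$. For a Poisson process with diffuse intensity, this implies convergence of the point processes [21].

By (14) the limit also holds for $\mathcal A=\mathbb C\times\{u\in\mathbb H:|u|\le x\}$. For this set $\int_{\mathcal A}\Phi=\frac{\pi^2}4x^4\int\rho^3$, and the event $N^{3/4}\delta_k>x$ is the event $\Xi_N(\mathcal A)<k$.

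Suppose next that $\rho\notin L^3$. Take
$$
\mathcal A=\{0<\rho\le\tau\}\times\{u\in\mathbb H:|u|\le x\},\qquad \mathcal A_N=\mathcal A\cap\{\Phi_N\le\Phi+1\}.
$$
The hypotheses of (28) hold by (26) and bounded convergence. Thus $n_2(xN^{-3/4})$ dominates a variable that is asymptotically Poisson, with mean $\frac{\pi^2}4x^4\int_{\rho\le\tau}\rho^3$. This mean tends to infinity with $\tau$. The two cases together give the last result.

**Theorem 5.** *Let $Q$ be admissible, with absolutely continuous equilibrium measure $\rho\,dA$, and put $J=\pi^2\int\rho^3dA$.*

*If $J<\infty$, then $\Xi_N$ converges in law to the Poisson process on $\mathbb C\times\mathbb H$ with intensity $\pi\rho(z)^3|u|^2$. For every $k\ge1$ and $x>0$,*
$$
\mathbb P(N^{3/4}\delta_k>x)\to e^{-Jx^4/4}\sum_{j=0}^{k-1}\frac{(Jx^4/4)^j}{j!}.
$$
*If $J=\infty$, then $N^{3/4}\delta_k\to0$ in probability for every $k$.*

## VI. EXAMPLES

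If $Q$ is admissible and of class $C^2$, then $\mu=(4\pi)^{-1}\Delta Q\,1_S\,dA$ has bounded density [13]. The limit law of [11] therefore holds for every such potential. No condition is needed on analyticity, on strict subharmonicity, on the boundary of $S$, or on the strictness of the variational inequality.

The results also reach potentials with no second derivatives. Given any compactly supported probability density $\rho\in L^3$, the potential
$$
Q(z)=2\int\log|z-w|\,\rho(w)\,dA(w)+\mathrm{dist}(z,\mathrm{supp}\,\rho)^2
$$
is continuous and admissible, and its equilibrium measure is $\rho\,dA$. The density may be unbounded and its support may have empty interior.

Table I lists some rotationally symmetric ensembles. For the induced Gaussian and truncated unitary potentials, the law of the smallest spacings was observed numerically in [11] but lay outside the theorem proved there.

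The potentials $|z|^\alpha$ show a threshold at $\alpha=4/3$. For every $\alpha>0$ the unfolded spacings obey (25). For $\alpha\le4/3$, however, $A(Q)=\infty$ and the smallest spacings are $o(N^{-3/4})$. After a dilation, $\alpha=1$ is the Laguerre ensemble of [4] with $a=0$.

For the Legendre ensemble of [4], $R_1=\pi^{-1}\sum_{l<N}(l+1)|z|^{2l}$ on the unit disc. The eigenvalues therefore equidistribute on the unit circle. By Theorem 3, the distribution of $\sqrt N d_j$ collapses to zero.

## VII. CONCLUSION

Cubic repulsion at fixed $N$, as considered in [4], does not always persist uniformly in $N$. For continuous admissible potentials it persists exactly when the equilibrium measure has a density in $L^3$. Its strength is then given by $\int\rho^3$ up to absolute constants, and the same integral determines the law of the smallest spacings.

The distribution of typical spacings is more robust. After unfolding it is universal for every admissible potential with absolutely continuous equilibrium measure. This confirms, for these potentials, the possibility of a universal rescaled spacing law raised at the end of [4].

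The best value of $C_2$ has not been determined here; Theorem 4 shows that it is at least $\pi^2/4$. The proofs use the determinantal structure of (2), and make no claim about the Coulomb gas at other temperatures.

**TABLE I.** Some admissible potentials ($c,\alpha>0$), their equilibrium measures, and $J=\pi^2\int\rho^3$. Cubic repulsion is uniform in $N$ exactly in the cases where a finite $J$ is shown.

| Ensemble | $Q$ | $\rho$ | $S$ | $J$ |
|---|---|---|---|---|
| Gaussian | $\lvert z\rvert^2$ | $1/\pi$ | $\lvert z\rvert\le1$ | $1$ |
| Induced Gaussian | $\lvert z\rvert^2-2c\log\lvert z\rvert$ | $1/\pi$ | $c\le\lvert z\rvert^2\le1+c$ | $1$ |
| Truncated unitary | $-c\log(1-\lvert z\rvert^2)$ for $\lvert z\rvert<1$, else $\infty$ | $\dfrac c{\pi(1-\lvert z\rvert^2)^2}$ | $\lvert z\rvert^2\le\dfrac1{1+c}$ | $\dfrac{(1+c)^5-c^5}{5c^2}$ |
| Power, $\alpha>4/3$ | $\lvert z\rvert^\alpha$ | $\dfrac{\alpha^2}{4\pi}\lvert z\rvert^{\alpha-2}$ | $\lvert z\rvert^\alpha\le2/\alpha$ | $\dfrac{\alpha^3(\alpha/2)^{4/\alpha}}{4(3\alpha-4)}$ |
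| Power, $\alpha\le4/3$ | $\lvert z\rvert^\alpha$ | $\dfrac{\alpha^2}{4\pi}\lvert z\rvert^{\alpha-2}$ | $\lvert z\rvert^\alpha\le2/\alpha$ | $\infty$ |
| Legendre | $0$ for $\lvert z\rvert\le1$, else $\infty$ | $\mu$ is singular | $\lvert z\rvert=1$ | not defined |
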